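# The Exact Reach of Hellinger Lower Bounds for Bayesian CVaR in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bongole, Oechtering and Skoglund lower bound prior-predictive (Bayesian) CVaR by comparing two models in Hellinger distance. They ask whether multi-point versions of their template give the sharp scaling for $K$-armed bandits. We determine the largest lower bound that follows when the reward laws enter only through Gaussian upper bounds on their Hellinger distances. With $\ell=\log\frac1{1-\alpha}$, it has order $\sqrt{T(K+\ell)}$, whereas Gaussian bandits have CVaR of order at least $\sqrt{TK\ell}$. For large $K$, $\ell$ and $T/(K+\ell)$, it equals $(\pi+o(1))\sqrt{T\gamma}$, where $\gamma$ is the CVaR of a sum of $K-1$ unit exponentials. We also find the optimal constant, $2.964\ldots$, in the chain rule for squared Hellinger distance.

## I. Introduction

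An information-theoretic lower bound retains a few features of a statistical model, usually divergences, and discards the rest. It therefore holds for every model with those features and cannot exceed the risk of the easiest one. Finding that model shows exactly how far the method can be pushed.

We do this for risk-sensitive bandits, viewed as interactive statistical decision making problems [5]. Building on the generalized Fano inequality of [2], Bongole et al. [1] derive a two-point Hellinger template for Bayesian CVaR. For two Gaussian arms it gives $c_\alpha\sqrt T$, where $c_\alpha\le1/(3\sqrt3)$ at every risk level. They leave open whether a multi-point Hellinger template can recover the joint dependence on the number of arms and the risk level.

Later work changed the divergence. Reverse-KL arguments give order $\sqrt{TK\ell}$ for Gaussian bandits [3] and an analogous bound for episodic MDPs [4]. Related quantile bounds appear in [6, Ch. 17] and, for passive problems, in [7]. These results do not show whether the change was necessary. The question extends beyond CVaR, because the general theory of interactive learning is built on one-round Hellinger distances [5], [8].

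One-round distances control transcripts through an approximate chain rule. Jayram [9] proved it with constant $\prod_{i\ge1}(1-2^{-i})^{-1}\approx3.46$, and a version with constant $7$ is used in [10]. To our knowledge, the optimal constant was unknown.

Our proofs borrow three ideas. The envelope and extremal process for the chain rule follow the pattern of Hobson and Klimmek's variance-swap bounds [11], which use the Perkins embedding [12]. Squared-sine densities are classical minimizers of Fisher information [13]. Learning from extreme observations is familiar from uniform bandits [14].

### A. Contributions

- We construct bounded additive noise whose shifts are at least as close in Hellinger distance as Gaussian shifts, but whose bandit has Bayesian CVaR $O(\sqrt{T(K+\ell)})$ under every prior. This answers the question of [1] negatively for templates based on these distances.
- We prove a multi-point lower bound for all reward families with such distances. It matches the example, including the leading constant $\pi$.
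- We determine the sharp constant in the Hellinger chain rule. The chain rule also shows that our example satisfies the transcript budget used in [1].

### B. Notation

We write $D_{H^2}(P\|Q)=1-\int\sqrt{dP\,dQ}$, and $dP/dQ$ for the density of the absolutely continuous part of $P$. For $\alpha\in[0,1)$, put $\delta=1-\alpha$, $\ell=\log(1/\delta)$, and
$$\mathrm{CVaR}_\alpha(L)=\inf_{t\in\mathbb R}\{t+\delta^{-1}\mathbb E(L-t)_+\}.$$
Let $G_k$ be the sum of the first $k$ terms of an i.i.d. unit exponential sequence, and set
$$\gamma=\mathrm{CVaR}_\alpha(G_{K-1}).$$
Lemma 3 in the appendix gives $(K+\ell)/2\le\gamma\le2(K+\ell)$.

## II. Problem setup

A reward family $\nu=(\nu_s)_{s\in[0,1]}$ consists of laws on $\mathbb R$, where $\nu_s$ has mean $s$. It is *admissible* if
$$D_{H^2}(\nu_s\|\nu_{s'})\le1-e^{-(s-s')^2/8}\qquad\text{for all }s,s'\in[0,1].\tag{A}$$
The family $\mathcal N(s,1)$ satisfies (A) with equality.

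A model is a vector $\theta\in[0,1]^K$, with $K\ge2$. In each round $t\le T$, a possibly randomized algorithm chooses an arm $A_t$ and observes $Y_t\sim\nu_{\theta_{A_t}}$. The transcript law is $P^{\theta,\mathrm{Alg}}$. If arm $a$ is pulled $N_a$ times, the regret is
$$R_T=\sum_a\Delta_aN_a,\qquad \Delta_a=\max_b\theta_b-\theta_a.$$
For a prior $\mu$, let $\mathrm{CVaR}^\mu_\alpha(R_T)$ be its CVaR under the joint law of model and transcript. With $\nu$ ranging over admissible families, define
$$\underline V=\sup_\mu\inf_{\nu,\mathrm{Alg}}\mathrm{CVaR}^\mu_\alpha(R_T),\qquad
\overline V=\inf_{\nu,\mathrm{Alg}}\sup_\mu\mathrm{CVaR}^\mu_\alpha(R_T).$$

Thus $\underline V$ is the best fixed-prior lower bound implied by (A). The larger quantity $\overline V$ limits every lower bound implied by (A), even if it compares infinitely many models and chooses them after seeing the algorithm.

### A. Previous results

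Suppose $0\le L\le L_{\max}$ and $Q$ is a reference transcript law. Put $b=\mathbb E_{\mu\otimes Q}L/L_{\max}$ and $B=\mathbb E_{\theta\sim\mu}D_{H^2}(P^{\theta,\mathrm{Alg}}\|Q)$. The hinge bound of [2] at threshold zero, with the Hellinger inversion of [1], gives
$$\mathrm{CVaR}^\mu_\alpha(L)\ge\mathbb EL\ge L_{\max}\bigl(\sqrt b-\sqrt{2B}\bigr)_+^2.\tag{1}$$
For $L\ge0$ and $r\ge0$, we also use [4, Lemma 9]:
$$\mathrm{CVaR}_\alpha(L)\ge r\min\{1,\mathbb P(L\ge r)/\delta\}.\tag{2}$$
Our benchmark is [3, Thm. VI.3]. For unit Gaussian rewards and $\delta<K/(8(K-1))$, there is a prior on $[0,1]^K$ under which every algorithm satisfies
$$\mathrm{CVaR}^\mu_\alpha(R_T)\ge\frac{K-1}{2K}\min\left\{T,\sqrt{\frac{KT}2\log\frac K{8(K-1)\delta}}\right\}.\tag{3}$$

## III. Results

We first treat the transcript budget and then develop a multi-point template. Complete proofs are in the appendix.

**Theorem 1 (Sharp Hellinger chain rule).** *Let $P,Q$ be laws of $(X_1,\dots,X_T)$ on standard Borel spaces, with conditional kernels $P_t,Q_t$. Then*
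$$D_{H^2}(P\|Q)\le C_\star\,\mathbb E_Q\sum_{t=1}^TD_{H^2}\bigl(P_t(\cdot\mid X_{<t})\,\|\,Q_t(\cdot\mid X_{<t})\bigr),$$
*where*
$$C_\star=\min_{z>0}\frac{e^{z^2/2}}z\left(1+\int_0^ze^{-u^2/2}\,du\right)=2.964\ldots$$
*No smaller constant is valid for all $T$, even for binary observations.*

*Proof sketch:* Evaluate an envelope of concave parabolas along the square root of the likelihood ratio. In each round, its expectation falls by at most the one-round divergence. A process that rises slowly and jumps down once nearly attains equality. ∎

**Corollary 1 (Transcript budget).** *For every admissible family, algorithm, and pair $\theta,\theta'$,*
$$D_{H^2}(P^{\theta,\mathrm{Alg}}\|P^{\theta',\mathrm{Alg}})\le\frac{C_\star}8\sum_a\mathbb E_{\theta'}[N_a](\theta_a-\theta'_a)^2.\tag{4}$$

The Gaussian comparison $D_{H^2}\le D_{\mathrm{KL}}$ used in [1] is (4) with the larger coefficient $1/2$. That budget is therefore valid for every admissible family, including those with infinite KL divergences.

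The next two lemmas concern observations that nearly exclude a higher mean. For $g\in(0,1)$, $\varepsilon\in(0,1/2]$ and $s\in[0,1-g]$, define
$$r_s=\sqrt{d\nu_{s+g}/d\nu_s},\qquad m(s)=\nu_s\{r_s\le\varepsilon\}.$$

**Lemma 1 (Exclusions are rare).** *Every admissible family satisfies*
$$\int_0^{1-g}m(s)\,ds\le g^2\left(\frac1\pi+\varepsilon\right)^2.$$

*Proof sketch:* Fix an observation. Where it nearly excludes $s+g$ in favor of $s$, its square-root likelihood nearly vanishes at one end of $[s,s+g]$. Apply Wirtinger's inequality on disjoint intervals of this form. ∎

**Lemma 2 (Multi-point template).** *Let $\nu$ be admissible, $m(s)\le1/2$, and $\beta\in(0,1/3)$. Give a uniformly random arm mean $s+g$ and all other arms mean $s$. For every algorithm,*
$$\mathbb P\left(R_T\ge gT\Bigl(1-\frac1{\beta K}\Bigr)\right)\ge\frac\beta2\exp\left(-\frac4\beta-\frac{3g^2T}{\beta\varepsilon K}\right)\mathbb P\bigl(\mathrm{Bin}(T,m(s))\le(1-3\beta)K\bigr).$$

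*Proof sketch:* When all means equal $s$, the number of exclusions is binomial, whatever the algorithm does. If it is small, many rarely pulled arms remain plausible candidates for the best arm. Change measure to each of them. ∎

## IV. Examples

We construct an easy admissible family and then show that none is asymptotically easier.

### A. Bounded noise with a soft edge

Suppose $w:=\pi\sqrt{\gamma/T}<1$, and choose $\eta\in\{1/2,w^2\}$. Set
$$\kappa=\frac{2(1-\eta)w}{\pi^2(1+w)},\qquad W=\pi\sqrt{8/\eta},$$
and define
$$u(x)=\begin{cases}\sin\frac{\pi x}{2w},&0\le x\le w,\\ 1,&w\le x\le1,\\ \cos\frac{\pi(x-1)}2,&1\le x\le2,\\0,&\text{otherwise},\end{cases}
\qquad v(x)=\sqrt{\frac2W}\,\sin\frac{\pi x}W\;\mathbf 1\{0\le x\le W\}.$$
Since $\kappa\|u\|_2^2<1$ and $W>2$, the function
$$f=\kappa u^2+(1-\kappa\|u\|_2^2)\,v^2$$
is a probability density on $[0,W]$. Let $\nu_s$ be the law of $s+\xi-\mathbb E\xi$, where $\xi\sim f$.

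The *max-min algorithm* pulls an arm whose smallest observed reward is largest. An unobserved arm has index $+\infty$.

**Theorem 2 (An easy admissible bandit).** *This family is admissible. Under every prior, the max-min algorithm satisfies*
$$\mathrm{CVaR}^\mu_\alpha(R_T)\le\frac\pi2\left(1+\frac{1+w}{1-\eta}\right)\sqrt{T\gamma}.$$
*For $\eta=1/2$, the noise lies in an interval of length $4\pi$ and the bound is at most $\frac52\pi\sqrt{T\gamma}$. For $\eta=w^2$, it is at most $\pi\sqrt{T\gamma}/(1-w)$.*

*Proof sketch:* The sine ramp keeps Hellinger distances small. A suboptimal arm is abandoned once its noise falls within its gap of the lower edge. The regret is then controlled by independent geometric waiting times. ∎

### B. Bandits with a random baseline

Let $\mu_g$ be the following prior. Draw $S$ uniformly from $[0,1-g]$, give an independent uniformly random arm mean $S+g$, and give all other arms mean $S$.

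**Theorem 3 (Exact reach of Hellinger bounds).**

*(a) For all $K\ge2$, $\alpha\in[0,1)$ and $T\ge K+\ell$,*
$$\tfrac1{20}\sqrt{T(K+\ell)}\le\underline V\le\overline V\le12\sqrt{T(K+\ell)}.$$

*(b) Suppose $K\to\infty$, $\alpha\to1$ and $T/(K+\ell)\to\infty$, at arbitrary relative rates. Then*
$$\underline V=(\pi+o(1))\sqrt{T\gamma},\qquad\overline V=(\pi+o(1))\sqrt{T\gamma}.$$
*The priors $\mu_g$ attain the lower bound asymptotically.*

*Proof sketch:* Theorem 2 gives the upper bounds. The lower bound in (a) combines (1) and (4) with a two-point argument. For (b), take $g$ slightly below $\pi\sqrt{\gamma/T}$. By Lemma 1, a fixed fraction of baselines produce fewer than $\gamma$ exclusions in expectation. Lemma 2 then gives regret nearly $gT$ with probability at least $\delta$. ∎

**Remark 1 (Interpretation and scope).** For $\ell\ge3$ and $T\ge K\ell$, comparison with (3) shows that every bound based on (A) misses the Gaussian value by a factor of order at least $\sqrt{\min\{K,\ell\}}$. This includes every multi-point extension of [1] that uses the reward laws only through its linear transcript budget. It does not include arguments that use further Gaussian structure, such as exact transcript affinities or the exponential reverse-KL inversion of [3]. Theorem 3 shows that some such input is necessary.

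## V. Conclusion and Future Work

Upper bounds on one-round Hellinger distances force an additive dependence on the number of arms and the logarithmic risk level. They cannot force the multiplicative dependence of Gaussian bandits. The best bound they imply is asymptotically $\pi\sqrt{T\gamma}$, and the best chain-rule constant is $C_\star$. The leading constant for a fixed number of arms remains open, as does the corresponding question for MDPs with unknown transitions.

## Appendix: Proofs

**Lemma 3 (Gamma tails).** *We have $(K+\ell)/2\le\gamma\le2(K+\ell)$. Moreover, fix $\tau\in(0,1)$ and let $k=\lceil(1-3\tau/4)K\rceil$. For all $K$ above a threshold depending only on $\tau$,*
$$\mathbb P\bigl(G_k>(1-\tau)^2\gamma\bigr)\ge\frac{\delta^{1-\tau}}{2e}.$$

*Proof.* Let $\bar F$ be the survival function of $G=G_{K-1}$, and choose $q\ge0$ with $\bar F(q)=\delta$. Then $\gamma=\mathbb E[G\mid G>q]$. Averaging the bounds $\gamma\ge K-1$ and $\gamma\ge\mathrm{CVaR}_\alpha(G_1)=1+\ell$ gives the lower estimate. Jensen's inequality gives $e^{\gamma/2}\le\mathbb Ee^{G/2}/\delta=2^{K-1}/\delta$, and hence the upper estimate.

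The density of $G$ is log-concave, so $\bar F$ is log-concave. Given $G>q$, the variable $\bar F(G)$ is uniform on $(0,\delta)$. Therefore
$$\log\bar F(\gamma)\ge\mathbb E[\log\bar F(G)\mid G>q]=\log\delta-1.$$
Since $\bar F(0)=1$, log-concavity gives $\bar F((1-\tau)\gamma)\ge(\delta/e)^{1-\tau}$.

For large $K$, the beta variable $G_k/G$ is independent of $G$. It converges in probability to $1-3\tau/4$, so it eventually exceeds $1-\tau$ with probability at least $1/2$. Multiplying the two probabilities proves the claim. ∎

### Proof of Theorem 1

*Step 1: The envelope.* Let $\chi(z)=e^{z^2/2}(1+\int_0^ze^{-u^2/2}du)$. Then $\chi(0)=1$, $\chi'=1+z\chi$, and $\chi$ is strictly convex on $[0,\infty)$. The minimum of $\chi(z)/z$ is attained at a point $z_\star\approx0.814$, where $\chi'(z_\star)=C_\star$.

For $x\ge0$, let $U(x)$ be the supremum of the parabolas
$$\varphi_z(x)=x-\tfrac12(\chi(z)x-z)^2=-\tfrac12z^2+\chi'(z)x-\tfrac12\chi(z)^2x^2,\qquad0\le z\le z_\star,$$
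$$\tilde\varphi_p(x)=px-\tfrac12p^2x^2,\qquad0<p\le1.$$
Clearly $U(x)\le x$ and $\tilde\varphi_1=\varphi_0$. We claim that the supremum at $x$ is attained by a parabola whose linear coefficient $p$ satisfies $px\le1$.

- If $x\le1/C_\star$, choose $z\in[0,z_\star]$ with $z/\chi(z)=x$. Then $U(x)=\varphi_z(x)=x$ and $\chi'(z)x\le1$.
- If $1/C_\star<x\le1$, the function $z\mapsto\chi(z)x-z$ is positive and is minimized where $\chi'(z)x=1$. Also $\tilde\varphi_p(x)\le\varphi_0(x)$ for all $p$. So this $\varphi_z$ attains the supremum, and $U(x)<x$.
- If $x>1$, the function $z\mapsto\chi(z)x-z$ is positive and increasing. The best member of the first family is thus $\varphi_0=\tilde\varphi_1$, and the supremum is attained by $\tilde\varphi_{1/x}$.

*Step 2: The inequality.* Work under $Q$. Let $h_t$ be the conditional squared Hellinger distance in round $t$, let $B=\mathbb E\sum_th_t$, and let $r_t=\sqrt{dP_t/dQ_t}(X_t)$. Then
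$$\mathbb E[r_t\mid X_{<t}]=1-h_t,\qquad\mathbb E[r_t^2\mid X_{<t}]\le1,\qquad\mathbb E\prod_tr_t=1-D_{H^2}(P\|Q).$$
Put $Z_t=x_0\prod_{i\le t}r_i$. Bounding $U$ from below by the parabola selected at $Z_{t-1}$ gives
$$\mathbb E[U(Z_t)\mid X_{<t}]\ge U(Z_{t-1})-pZ_{t-1}h_t\ge U(Z_{t-1})-h_t.$$
Consequently,
$$x_0\bigl(1-D_{H^2}(P\|Q)\bigr)\ge\mathbb EU(Z_T)\ge U(x_0)-B.$$
Taking $x_0=1/C_\star$, for which $U(x_0)=x_0$, proves the inequality.

*Step 3: Sharpness.* Fix $x_0\in(1/C_\star,1)$ and $M>1$. For $x\ge x_0$, let $\varphi^x$ be the maximizing parabola from Step 1. Its coefficients are continuous in $x$, and its linear coefficient is $1/x$. It meets the diagonal at a point $d(x)\le1/C_\star$, namely $z/\chi(z)$ in the first family and $0$ in the second.

Take a uniform grid $x_0<x_1<\dots<x_T=M$, and put $d_t=d(x_t)$. Each observation is either "continue" or "stop", and stopping is permanent under both laws. If the process has not stopped by time $t$, let it continue with probability
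$$q_t=\frac{x_t^2-d_t^2}{x_{t+1}^2-d_t^2}\quad\text{under }Q,\qquad\frac{q_tx_{t+1}^2}{x_t^2}\quad\text{under }P.$$
These are valid probabilities because $q_tx_{t+1}^2+(1-q_t)d_t^2=x_t^2$. The process $Z$ moves from $x_t$ to $x_{t+1}$ or $d_t$ and preserves its second moment. On this step, therefore,
$$\mathbb E[\varphi^{x_t}(Z_{t+1})\mid X_{\le t}]=U(x_t)-h_{t+1}.$$

At $d_t$, we have $U=\varphi^{x_t}$. To compare them at $x_{t+1}$, let $e_t=\varphi^{x_{t+1}}-\varphi^{x_t}$. Since $e_t(x_t)\le0$,
$$0\le U(x_{t+1})-\varphi^{x_t}(x_{t+1})\le e_t(x_{t+1})-e_t(x_t)=o(1/T).$$
The last estimate is uniform in $t$, by uniform continuity of the coefficients on $[x_0,M]$. Summing gives $\mathbb EU(Z_T)=U(x_0)-B+o(1)$.

Finally, $U(Z_T)=Z_T$ unless $Z_T=M$, and $Q(Z_T=M)\le x_0^2/M^2$. Hence
$$x_0\bigl(1-D_{H^2}(P\|Q)\bigr)\le U(x_0)-B+x_0^2/M+o(1).$$
Because $U(x_0)<x_0$, taking $M$ and then $T$ large gives $D_{H^2}(P\|Q)>B/x_0$. Letting $x_0\downarrow1/C_\star$ proves optimality. ∎

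### Proof of Corollary 1

Apply Theorem 1 to $X_t=(A_t,Y_t)$. Both models use the same action kernel, so the conditional divergence is the average over $A_t$ of the divergence between the reward laws. By (A), the latter is at most $(\theta_{A_t}-\theta'_{A_t})^2/8$. ∎

### Proof of Lemma 1

*Step 1: A regular version of the likelihood.* By Hellinger continuity, a mixture $\lambda$ giving positive weight to each $\nu_s$ with $s$ rational dominates the whole family. By (A), the curve $s\mapsto\sqrt{d\nu_s/d\lambda}$ is $\frac12$-Lipschitz in $L^2(\lambda)$. It is therefore the integral of a derivative with norm at most $1/2$.

Integrate a jointly measurable version of this derivative and take absolute values. This gives square-root densities $\psi(s,y)\ge0$ that are absolutely continuous in $s$ for $\lambda$-almost every $y$, with
$$\int\!\!\int_0^1(\partial_s\psi)^2\,ds\,d\lambda\le\tfrac14.\tag{5}$$

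*Step 2: One interval.* Fix such a $y$ and write $\psi=\psi(\cdot,y)$. The set
$$E_y=\{s\in[0,1-g]:\psi(s+g)\le\varepsilon\psi(s)\}$$
is compact. For $s\in E_y$, with norms in $L^2[s,s+g]$,
$$\psi(s+g)\le\frac\varepsilon{1-\varepsilon}\bigl(\psi(s)-\psi(s+g)\bigr)\le2\varepsilon\sqrt g\,\|\psi'\|.$$
Wirtinger's inequality for a function vanishing at one endpoint gives $\|\psi-\psi(s+g)\|\le(2g/\pi)\|\psi'\|$. Thus
$$\|\psi\|\le2g(1/\pi+\varepsilon)\|\psi'\|.\tag{6}$$

*Step 3: Covering.* Choose $s_1=\min E_y$ and $s_{i+1}=\min(E_y\cap[s_i+g,1])$ for as long as these sets are nonempty. The intervals $[s_i,s_i+g]$ cover $E_y$ and have disjoint interiors. Summing the squares of (6) yields
$$\int_{E_y}\psi^2\,ds\le4g^2(1/\pi+\varepsilon)^2\int_0^1(\psi')^2\,ds.$$
Integrate over $y$. The left side becomes $\int_0^{1-g}m(s)\,ds$, and (5) finishes the proof. ∎

### Proof of Lemma 2

*Step 1: The reference law.* Write $r=r_s$, $m=m(s)$ and $h=g^2/8$. Let $Q$ be the law under which every arm has mean $s$. Under $Q$, the rewards $Y_1,\dots,Y_T$ are i.i.d. and independent of the algorithm's internal randomness. The flags $I_t=\mathbf 1\{r(Y_t)\le\varepsilon\}$ therefore have sum $\mathrm{Bin}(T,m)$.

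Condition on the whole flag sequence $I$. The rewards remain independent, and each unflagged reward has law $\nu_s(\cdot\mid r>\varepsilon)$. By (A), $\mathbb E_{\nu_s}(r-1)\ge-h$ and $\mathbb E_{\nu_s}(r-1)^2\le2h$. Conditioning on $r>\varepsilon$ cannot lower the mean, and $m\le1/2$, so
$$\bar v:=\mathbb E_{\nu_s}[r-1\mid r>\varepsilon]\ge-h,\qquad\mathbb E_{\nu_s}[(r-1)^2\mid r>\varepsilon]\le4h.$$

*Step 2: Evidence from unflagged rounds.* Let $\mathcal T_j=\{t:A_t=j,\ I_t=0\}$ and $V_t=r(Y_t)-1$. Define
$$\Lambda_j=2\sum_{t\in\mathcal T_j}\log r(Y_t),\qquad M_j=\sum_{t\in\mathcal T_j}(V_t-\bar v).$$
Given $I$, each $M_j$ is a sum of martingale differences, and $\sum_j\mathbb E_Q[M_j^2\mid I]\le4hT$. For $r>\varepsilon$,
$$\log r\ge1-1/r\ge(r-1)-(r-1)^2/\varepsilon.$$
It follows that
$$(-\Lambda_j)_+\le2|M_j|+2hN_j+\frac2\varepsilon\sum_{t\in\mathcal T_j}V_t^2.$$
By Cauchy–Schwarz and $\varepsilon\le1/2$,
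$$\mathbb E_Q\Bigl[\sum_j(-\Lambda_j)_+\Bigm|I\Bigr]\le4\sqrt{KhT}+2hT+\frac{8hT}\varepsilon\le2K+\frac{10hT}\varepsilon=:D.$$
Markov's inequality now shows that the event
$$\mathcal E=\Bigl\{\sum_tI_t\le(1-3\beta)K,\quad\sum_j(-\Lambda_j)_+\le2D\Bigr\}$$
satisfies $Q(\mathcal E)\ge\frac12\mathbb P(\mathrm{Bin}(T,m)\le(1-3\beta)K)$.

*Step 3: Change of measure.* Let $\mathcal E_j$ be the event that arm $j$ has no flagged reward, $N_j\le T/(\beta K)$, and $\Lambda_j\ge-2D/(\beta K)$. On $\mathcal E$, these conditions fail for at most $(1-3\beta)K$, $\beta K$ and $\beta K$ arms, respectively. So at least $\beta K$ of the events $\mathcal E_j$ occur.

Let $P_j$ be the transcript law when arm $j$ is best. On $\mathcal E_j$, we have $dP_j/dQ=e^{\Lambda_j}$, and any singular part of $P_j$ only adds probability. Thus
$$\frac1K\sum_jP_j(\mathcal E_j)\ge\beta e^{-2D/(\beta K)}Q(\mathcal E).$$
In model $j$, the regret on $\mathcal E_j$ is $g(T-N_j)\ge gT(1-1/(\beta K))$. Since $2D/K\le4+3g^2T/(\varepsilon K)$, the lemma follows. ∎

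### Proof of Theorem 2

*Step 1: Admissibility.* Direct integration gives
$$\kappa\|u'\|_2^2=\kappa\,\frac{\pi^2(1+w)}{8w}=\frac{1-\eta}4,\qquad\|v'\|_2^2=\frac\eta8.$$
Let $t=|s-s'|\le1$, and let a subscript $t$ denote translation by $t$. The reverse triangle inequality in $\mathbb R^2$ gives
$$(\sqrt f-\sqrt{f_t})^2\le\kappa(u-u_t)^2+(v-v_t)^2.$$
We have $\|u-u_t\|_2\le t\|u'\|_2$, and likewise for $v$. Also $\|u-u_t\|_2^2\le2t$, because $0\le u\le1$ and $u$ has total variation $2$. Therefore
$$D_{H^2}(\nu_s\|\nu_{s'})\le\min\left\{\frac{(1-\eta)t^2}8,\ \kappa t\right\}+\frac{\eta t^2}{16}.$$
If $t^2\le8\eta$, this is at most $t^2/8-t^4/128$. Otherwise $\eta<1/8$, so $\eta=w^2$ and $\kappa\le2w/\pi^2<t/10$. The bound is then at most
$$\frac{t^2}{10}+\frac{t^2}{128}\le\frac{t^2}8-\frac{t^4}{128}.$$
Since $t^2/8-t^4/128\le1-e^{-t^2/8}$, condition (A) holds in both cases.

*Step 2: Waiting times.* Fix $\theta$, and generate an independent i.i.d. noise sequence for each arm. For a suboptimal arm $a$, let $\sigma_a$ be the first position in its sequence at which $\xi<\Delta_a$. These variables are independent and geometric, with positive parameters
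$$p_a=\int_0^{\Delta_a}f\ge\kappa\int_0^{\Delta_a}u^2\ge\kappa(\Delta_a-w/2).$$
The last inequality uses $\int_0^1(1-u^2)=w/2$.

The index of an optimal arm is always at least $\max_b\theta_b-\mathbb E\xi$. After $\sigma_a$ pulls, the index of arm $a$ is strictly below this value. Hence $N_a\le\sigma_a$, and
$$R_T\le\frac{wT}2+\frac1\kappa\sum_{a:\Delta_a>0}p_a\sigma_a.$$

*Step 3: Gamma comparison.* Multiply a sum of $\sigma_a$ fresh unit exponentials by $p_a$. The result is a unit exponential whose conditional mean given $\sigma_a$ is $p_a\sigma_a$. Do this independently for the at most $K-1$ suboptimal arms. Jensen's inequality then gives, for every $x$,
$$\mathbb E\Bigl(\sum_{a:\Delta_a>0}p_a\sigma_a-x\Bigr)_+\le\mathbb E(G_{K-1}-x)_+.$$
The right side does not depend on $\theta$, so the bound persists after averaging over any prior. By the definition of CVaR,
$$\mathrm{CVaR}^\mu_\alpha(R_T)\le\frac{wT}2+\frac\gamma\kappa.$$
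Substituting $w$ and $\kappa$ proves the theorem. ∎

### Proof of Theorem 3

*Step 1: Upper bounds.* If $w<1$, Theorem 2 with $\eta=1/2$ and Lemma 3 give
$$\overline V\le\tfrac52\pi\sqrt{2T(K+\ell)}\le12\sqrt{T(K+\ell)}.$$
If $w\ge1$, the same conclusion follows from $R_T\le T\le\pi\sqrt{T\gamma}$. In (b) we have $w\to0$, and the choice $\eta=w^2$ gives $\overline V\le(\pi+o(1))\sqrt{T\gamma}$.

*Step 2: The lower bound in (a).* Let $e_1,\dots,e_K$ be the standard basis. Take the uniform prior on the models $ge_j$, with $g=\frac14\sqrt{K/T}$, and use the all-zero model as reference. In (1), we have $L_{\max}=gT$ and $b=1-1/K\ge1/2$. Corollary 1 gives $B\le3g^2T/(8K)=3/128$. Hence
$$\underline V\ge\frac{\sqrt{KT}}4\left(\frac1{\sqrt2}-\frac{\sqrt3}8\right)^2\ge\frac{\sqrt{KT}}{17}.$$

Next take the uniform prior on $ge_1$ and $ge_2$, with $g=\sqrt{\ell/T}$. The two regrets sum to at least $gT$ on every transcript. Iterating (A) over the rounds shows that the transcript laws have affinity $\rho=\int\sqrt{dP_1dP_2}\ge e^{-\ell/8}$. By Cauchy–Schwarz,
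$$\mathbb P(R_T\ge gT/2)\ge\frac12\int\min(dP_1,dP_2)\ge\frac{\rho^2}4\ge\frac\delta4.$$
Then (2) gives $\underline V\ge\sqrt{T\ell}/8$. Since $17^2+8^2<20^2$, the two bounds prove (a).

*Step 3: Good baselines in (b).* Fix $\tau\in(0,1)$ and use the prior $\mu_g$, with
$$g=(1-\tau)^3\pi\sqrt{\gamma/T},\qquad\varepsilon=\tau/\pi,\qquad\beta=\tau/4.$$
All estimates below are uniform over admissible families and algorithms. Lemma 1 and $1+\tau\le1/(1-\tau)$ give
$$\mathbb E\,m(S)\le\frac{(1-\tau)^4\gamma}{(1-g)T}.$$
By Markov's inequality, with probability at least $\tau$,
$$m(S)\le\frac{(1-\tau)^3\gamma}{(1-g)T}.$$
Both $g$ and $\gamma/T$ tend to zero. Eventually, therefore, every such baseline satisfies
$$m(S)\le\tfrac12,\qquad-T\log(1-m(S))\le(1-\tau)^2\gamma.$$

*Step 4: Filling the tail.* A $\mathrm{Bin}(T,m)$ variable is stochastically dominated by a Poisson variable with mean $-T\log(1-m)$. Also $\mathbb P(\mathrm{Poisson}(x)\le k-1)=\mathbb P(G_k>x)$. With $k=\lceil(1-3\beta)K\rceil$, Lemma 3 shows that each baseline $s$ from Step 3 satisfies
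$$\mathbb P\bigl(\mathrm{Bin}(T,m(s))\le(1-3\beta)K\bigr)\ge\mathbb P\bigl(G_k>(1-\tau)^2\gamma\bigr)\ge\frac{\delta^{1-\tau}}{2e}.$$
Apply Lemma 2 conditionally on $S$, and use $g^2T/K\le2\pi^2(1+\ell/K)$. For positive constants $c_\tau,C_\tau$ depending only on $\tau$,
$$\mathbb P\left(R_T\ge gT\Bigl(1-\frac4{\tau K}\Bigr)\right)\ge c_\tau e^{-C_\tau\ell/K}\delta^{1-\tau}=\delta\,c_\tau e^{(\tau-C_\tau/K)\ell}.$$
Since $K\to\infty$ and $\ell\to\infty$, this eventually exceeds $\delta$. By (2),
$$\underline V\ge(1-\tau)^3\Bigl(1-\frac4{\tau K}\Bigr)\pi\sqrt{T\gamma}.$$
Divide by $\sqrt{T\gamma}$, take the limit inferior, and let $\tau\downarrow0$. Together with Step 1 and $\underline V\le\overline V$, this proves (b). ∎
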